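# A SHORT PROOF OF THE CONVERGENCE RATES FOR THE ISOTROPE DISCREPANCY

Claude

*Autonomous unpublished manuscript*

> Let $D_n$ be the largest deviation, over all convex sets in $\mathbb R^k$, between a distribution $\mu$ and its $n$th empirical distribution. If $\mu$ has a bounded Lebesgue density of compact support, then, almost surely and in the mean, $D_n=O(n^{-2/(k+1)})$ for $k\ge4$ and $D_n=O(n^{-1/2}(\log n)^{3/2})$ for $k=3$. This contains the main theorem of Stute (1977). We prove it by one induction on the sample size, using neither entropy estimates nor chaining. The same induction covers distributions with a bounded density relative to a product of finite nonatomic measures.

*Key words and phrases.* Isotrope discrepancy, empirical distributions, convex sets, partition function.

## 1. Introduction and main results.

The evenness of a finite point set can be tested by comparing the measure of each convex set with the fraction of the points that it contains. The largest error is called, after Zaremba (1970), the isotrope discrepancy. We consider independent random points $X_1,X_2,\dots$ in $\mathbb R^k$ with common distribution $\mu$. Let $\mu_n$ be the empirical distribution of the first $n$ of them, let $\mathscr C_k$ be the class of convex Borel sets, and put

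$$D_n\equiv\sup_{C\in\mathscr C_k}|\mu_n(C)-\mu(C)| .$$

The main result of Stute (1977), Theorems 1.2 and 1.4, concerns a bounded density of compact support in dimension $k\ge4$. It states that $D_n=O((\log n/n)^{2/(k+1)})$ almost surely and in the mean. His proof applies an exponential inequality along a chain of finite approximations to $\mathscr C_k$, whose sizes are controlled by an entropy bound of Dudley (1974).

The shortest earlier proof known to me has the same structure. It converts the sharp entropy theorem of Bronshtein (1976) into a bound on bracketing numbers and then uses truncated chaining with Bernstein's inequality. This also removes the logarithm; see Kur, Dagan and Rakhlin (2019), Lemmas 1 and 3, and Han (2021), Theorem 2.3. We give a simpler proof of this sharper form.

**THEOREM 1.1.** *Suppose that $\mu$ has a bounded Lebesgue density of compact support. If $k\ge4$, then*

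$$\mathbb ED_n=O(n^{-2/(k+1)})\qquad\text{and}\qquad D_n=O(n^{-2/(k+1)})\quad\text{almost surely.}$$

*If $k=3$, both statements hold with the rate $n^{-1/2}(\log n)^{3/2}$.*

The proof never approximates $\mathscr C_k$ by families of controlled size, and it has no sum over scales. We replace the symmetrized supremum by the logarithm of a sum of exponentials, with mean $F_n$, and add one sample point. This gives

$$F_n-F_{n-1}\le\frac{\theta}{n}F_n+O(n^{-2/(k+1)}),$$

where $\theta$ can be taken as close to $\frac12$ as we wish, and induction finishes the argument. All the geometry is in the elementary Lemma 2.1. The only outside result quoted is the bounded differences inequality, which is needed just for the almost sure statement.

Replacing Lemma 2.1 yields Stute's other upper bound (his Theorem 1.1 and the corresponding part of his Theorem 1.4), without its factor $(\log n)^{1/k}$.

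**THEOREM 1.2.** *Suppose that $\mu$ has a bounded density relative to a product of $k$ finite nonatomic Borel measures on $\mathbb R$. If $k\ge3$, then*

$$\mathbb ED_n=O(n^{-1/k})\qquad\text{and}\qquad D_n=O(n^{-1/k})\quad\text{almost surely.}$$

*If $k=2$, both statements hold with the rate $n^{-1/2}(\log n)^{3/2}$.*

The exponent in Theorem 1.1 cannot be improved. Stute's lower bounds follow from a deterministic result of Schmidt (1975), whose argument is reproduced for completeness.

**THEOREM 1.3 (Schmidt).** *Let $k\ge2$ and let $\mu$ be uniform on $[0,1]^k$. There is $c>0$, depending only on $k$, such that $D_n\ge cn^{-2/(k+1)}$ for every $n$ and every position of the points.*

No novelty is claimed for the rates. The contribution is the recursion of Lemma 2.3 and its use in place of entropy and chaining, which I have not seen elsewhere. Its ingredients have the following sources.

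- Comparing partition functions of sizes $n$ and $n-1$ is the cavity method; see Aizenman, Sims and Starr (2003). For Rademacher averages viewed as ground state energies, see Abbara et al. (2019).
- Counting the traces that split when a point is added is the usual inductive proof of the lemma of Sauer (1972).
- The exchangeability argument is that of Efron (1965) and of Haussler, Littlestone and Warmuth (1994).
- The passage to a surrounding sphere in Lemma 2.1 is the device of Dudley (1974) and of Bronshtein and Ivanov (1975) for approximating a single convex body. The diagonal directions of Section 3 appear in Stute (1977), Lemma 2.4.

**REMARK.** In the two borderline dimensions, $(\log n)^{3/2}$ is the factor that Stute derives at the end of his Section 5. (In the text available to me, the Remark in his Section 1 displays the exponent $\frac12$, but the proof given for it yields $\frac32$.) Chaining improves the factor for $k=3$ in Theorem 1.1 to $\log n$; see Han (2021), Remark 2.4. That refinement is not obtained here.

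## 2. Proof of Theorem 1.1.

Write $\operatorname{co}$ for the convex hull, $\chi_C$ for the indicator of $C$, and $\lambda$ for Lebesgue measure.

For any $\mu$, the supremum defining $D_n$ may be restricted to the empty set and the polytopes with rational vertices, so $D_n$ is measurable. Indeed, in $(\mu+\mu_n)$-measure, a convex Borel set is approximated from inside by the hulls of its compact subsets. Each such hull is compact, and hence is a decreasing intersection of rational polytopes.

After a translation and a dilation we may assume that $\mu$ is carried by $K\equiv[0,1]^k$ and has density at most $R$. For a finite set $S$ put

$$\rho(x,S)\equiv\operatorname{dist}(x,\operatorname{co}S),\qquad\rho(x,\emptyset)\equiv\infty .$$

The first lemma says that a new point is rarely just outside a given hull, and that few points of a configuration can be far outside the hull of the others.

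**LEMMA 2.1.** *Let $d=(k-1)/2$. There is $b\ge1$, depending only on $k$ and $R$, such that for all $0<\delta\le1$, all finite $S\subset K$ and all $x_1,\dots,x_m\in K$,*

$$\mu\{x\notin\operatorname{co}S:\ \rho(x,S)\le\delta\}\le b\delta,\tag{1}$$

$$\#\{i:\ \rho(x_i,\{x_j:j\ne i\})>\delta\}\le b\delta^{-d}.\tag{2}$$

PROOF. Put $C_0\equiv\operatorname{co}S$ and $C_l\equiv C_{l-1}+[-\delta,\delta]e_l$, where $e_1,\dots,e_k$ are the coordinate vectors. By convexity, a line parallel to $e_l$ meets $C_l\setminus C_{l-1}$ in length at most $2\delta$. Hence $\mu(C_k\setminus C_0)\le2kR\delta$. As $C_k$ contains every point within distance $\delta$ of $C_0$, this gives (1).

For each $i$ counted in (2), separation provides a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle>\delta$ for all $j\ne i$. Choose $t_i\ge1$ so that $y_i\equiv x_i+t_iu_i$ lies on the sphere of radius $\sqrt k+1$ about the origin. Since $\|v+v'\|^2\ge4\langle v,v'\rangle$, two distinct such indices satisfy

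$$\|y_i-y_j\|^2\ge4\langle x_i-x_j,\ t_iu_i-t_ju_j\rangle>8\delta .$$

A fixed sphere in $\mathbb R^k$ contains at most $O(\delta^{-(k-1)/2})$ points with mutual distances above $\sqrt\delta$. This proves (2). □

Fix $0<\beta\le1$ and put

$$\theta\equiv\frac{\sinh\beta}{2\beta}\le\frac12+\frac{\beta^2}{10},\tag{3}$$

where the inequality follows from the power series of $\sinh$. A *sign* is a random variable uniform on $\{-1,1\}$.

**LEMMA 2.2.** *If $\varepsilon$ is a sign, $0\le p\le1$ and $q=1-p$, then*

$$\mathbb E\log(q+pe^{\beta\varepsilon})\le\theta\,\mathbb E\,\frac{\beta\varepsilon\,pe^{\beta\varepsilon}}{q+pe^{\beta\varepsilon}} .$$

PROOF. Let $Q\equiv(q+pe^\beta)(q+pe^{-\beta})=1+2pq(\cosh\beta-1)$. The left side equals $\frac12\log Q$, which is at most $pq(\cosh\beta-1)$. The right side equals $pq\sinh^2\beta/(2Q)$. This is at least $pq(\cosh\beta-1)$, because $pq\le\frac14$ gives $2Q\le\cosh\beta+1$. □

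Now let $\varepsilon_1,\varepsilon_2,\dots$ be independent signs, independent of the sample. For a finite set $A$ of indices write

$$X_A\equiv\{X_i:i\in A\},\qquad\varepsilon(A)\equiv\sum_{i\in A}\varepsilon_i,\qquad w(A)\equiv e^{\beta\varepsilon(A)} .$$

Let $\mathscr T_n$ be the family of *traces* $\{i\le n:X_i\in C\}$, $C\in\mathscr C_k$. Thus $A\subset\{1,\dots,n\}$ belongs to $\mathscr T_n$ exactly when $X_i\notin\operatorname{co}X_A$ for every $i\le n$ outside $A$. Define

$$Z_n\equiv\sum_{A\in\mathscr T_n}w(A),\qquad F_n\equiv\mathbb E\log Z_n ,$$

and let $G_n$ be the random probability measure on $\mathscr T_n$ with masses $w(A)/Z_n$. In particular $\mathscr T_0=\{\emptyset\}$ and $F_0=0$. Note that

$$\beta\varepsilon(A)\le\log Z_n\qquad\text{for all }A\in\mathscr T_n.\tag{4}$$

From here on we use only (1) and (2). The argument therefore applies to any distribution $\mu$, any Borel set $K$ carrying it, and any function $\rho(x,S)$, jointly Borel in $x$ and the points of $S$, for which these two inequalities hold.

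**LEMMA 2.3.** *If (1) and (2) hold with some $d>0$, then for all $n\ge1$*

$$F_n-F_{n-1}\le\frac\theta nF_n+5b\,n^{-1/(d+1)}.\tag{5}$$

PROOF. Write $Z_n=U+We^{\beta\varepsilon_n}$, where

$$U\equiv\sum_{A\in\mathscr T_n,\ n\notin A}w(A),\qquad W\equiv\sum_{A\in\mathscr T_n,\ n\in A}w(A\setminus\{n\}).$$

We pass from $Z_{n-1}$ to $U+W$ by adding the point $X_n$, and from $U+W$ to $Z_n$ by adding its sign.

*Adding the point.* The map $A\mapsto A\setminus\{n\}$ sends $\mathscr T_n$ onto $\mathscr T_{n-1}$. Say that $A\in\mathscr T_{n-1}$ *splits* if it has two preimages, that is, if both $A$ and $A\cup\{n\}$ belong to $\mathscr T_n$. Then

$$\frac{U+W}{Z_{n-1}}=1+G_{n-1}\{A:A\text{ splits}\}.$$

Moreover $U,W\le Z_{n-1}$, so that $Z_n\le(1+e^{\beta\varepsilon_n})Z_{n-1}\le4e^{\beta\varepsilon_n}Z_{n-1}$. A splitting $A$ therefore satisfies $G_{n-1}(A)\le4G_n(A\cup\{n\})$. It also satisfies $X_n\notin\operatorname{co}X_A$, because $A\in\mathscr T_n$. Hence for $0<\delta\le1$

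$$\begin{aligned}G_{n-1}\{A:A\text{ splits}\}\le{}&G_{n-1}\{A:\ X_n\notin\operatorname{co}X_A,\ \rho(X_n,X_A)\le\delta\}\\&+4\,G_n\{A:\ n\in A,\ \rho(X_n,X_{A\setminus\{n\}})>\delta\}.\end{aligned}$$

Since $X_n$ is independent of $(X_i,\varepsilon_i)_{i<n}$, the first term has mean at most $b\delta$ by (1). Since the pairs $(X_i,\varepsilon_i)_{i\le n}$ are exchangeable, the second has mean

$$\frac4n\,\mathbb E\sum_{A\in\mathscr T_n}G_n(A)\,\#\{i\in A:\rho(X_i,X_{A\setminus\{i\}})>\delta\},$$

which is at most $4b\delta^{-d}/n$ by (2). With $\delta=n^{-1/(d+1)}$ and $\log(1+x)\le x$ we obtain

$$\mathbb E\log\frac{U+W}{Z_{n-1}}\le5b\,n^{-1/(d+1)}.\tag{6}$$

*Adding the sign.* Neither $U$ nor $W$ depends on $\varepsilon_n$. Condition on all the other variables and apply Lemma 2.2 with $p=W/(U+W)$. Then use exchangeability and (4):

$$\mathbb E\log\frac{Z_n}{U+W}\le\theta\,\mathbb E\big[\beta\varepsilon_n\,G_n\{A:n\in A\}\big]=\frac\theta n\,\mathbb E\sum_{A\in\mathscr T_n}G_n(A)\,\beta\varepsilon(A)\le\frac\theta nF_n.\tag{7}$$

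The sum of (6) and (7) is (5). □

**LEMMA 2.4.** *If (1) and (2) hold with some $d>1$, then for all $n\ge1$*

$$\mathbb ED_n\le50\,b\Big(\frac{d+1}{d-1}\Big)^{3/2}n^{-1/(d+1)}.\tag{8}$$

PROOF. Choose $\beta^2=(d-1)/(d+1)$ and put $\alpha\equiv d/(d+1)=(1+\beta^2)/2$. By (3), $\alpha-\theta\ge2\beta^2/5$; in particular $\theta<\alpha<1$.

We claim that $F_n\le Mn^\alpha$ with $M\equiv5b/(\alpha-\theta)$. This holds for $n=0$. If it holds for $n-1$, then (5) and $(n-1)^\alpha\le n^\alpha-\alpha n^{\alpha-1}$ give

$$\Big(1-\frac\theta n\Big)F_n\le M(n^\alpha-\alpha n^{\alpha-1})+M(\alpha-\theta)n^{\alpha-1}=\Big(1-\frac\theta n\Big)Mn^\alpha ,$$

which proves the claim.

What remains is the standard symmetrization, with suprema taken over the countable class described above. Let $(X_i')$ be an independent copy of the sample. By Jensen's inequality, symmetry and (4), each of the two nonnegative variables $n\sup_C\pm(\mu_n(C)-\mu(C))$ has mean at most

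$$\mathbb E\sup_C\sum_{i=1}^n\varepsilon_i\big(\chi_C(X_i)-\chi_C(X_i')\big)\le2\,\mathbb E\max_{A\in\mathscr T_n}\varepsilon(A)\le\frac{2F_n}\beta .$$

Thus $n\,\mathbb ED_n\le4Mn^\alpha/\beta\le50b\beta^{-3}n^\alpha$, which is (8). □

PROOF OF THEOREM 1.1. For $k\ge4$ we have $d=(k-1)/2>1$, and (8) gives $\mathbb ED_n=O(n^{-2/(k+1)})$.

For $k=3$ we have $d=1$. Since $\delta\le1$, inequality (2) then holds for every $d>1$ with the same $b$. Given $n\ge3$, choose $d$ so that $(d+1)/(d-1)=\log n$. Then (8) reads

$$\mathbb ED_n\le50\,b\,e^{1/2}\,n^{-1/2}(\log n)^{3/2}.\tag{9}$$

For the almost sure statements we use the bounded differences inequality of McDiarmid (1989). If a measurable function $g$ of $n$ independent variables changes by at most $1/n$ whenever one variable is changed, then $\mathbb P(g\ge\mathbb Eg+t)\le e^{-2nt^2}$ for all $t>0$. This applies to $g=D_n$. For $t=(\log n/n)^{1/2}$ the bound is $n^{-2}$, so by the Borel–Cantelli lemma, almost surely

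$$D_n\le\mathbb ED_n+(\log n/n)^{1/2}\qquad\text{for all large }n.\tag{10}$$

The last term is of smaller order than each of the asserted rates. □

## 3. Proof of Theorem 1.2.

Only the choice of $\rho$ changes. Normalize the factors of the product measure $\nu$ to be probability measures, and let $R$ bound $d\mu/d\nu$. Their distribution functions $H_1,\dots,H_k$ are continuous, so $H(x)\equiv(H_1(x_1),\dots,H_k(x_k))$ carries $\nu$ to the uniform distribution on $[0,1]^k$. For $s\in\{-1,1\}^k$ and a finite nonempty $S\subset\mathbb R^k$ put

$$g_s(z,S)\equiv\min_{y\in S}\ \max_{l\le k}\ s_l\big(z_l-H_l(y_l)\big),\qquad\rho(x,S)\equiv\max_sg_s(H(x),S).$$

As before, $\rho(x,\emptyset)\equiv\infty$.

**LEMMA 3.1.** *For this $\rho$, inequalities (1) and (2) hold with $K=\mathbb R^k$, $d=k-1$ and some $b\ge1$ depending only on $k$ and $R$.*

PROOF. The cases $S=\emptyset$ and $m=1$ are trivial. If $x\notin\operatorname{co}S$, choose $u$ with $\langle u,x-y\rangle>0$ for all $y\in S$, and choose $s$ with $s_lu_l\ge0$ for all $l$. Each $y\in S$ then has a coordinate with $s_l(x_l-y_l)>0$. Since the $H_l$ are nondecreasing, $g_s(H(x),S)\ge0$. Thus $H$ maps the set in (1) into the union of the $2^k$ sets

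$$\{z\in[0,1]^k:\ 0\le g_s(z,S)\le\delta\}.$$

Because $g_s(z+ts,S)=g_s(z,S)+t$, such a set meets each line parallel to $s$ in length at most $\sqrt k\,\delta$. Its volume is therefore $O(\delta)$, and (1) follows from $\mu\le R\nu$.

To each $i$ counted in (2) assign an $s$ with $g_s(H(x_i),\{x_j:j\ne i\})>\delta$. Suppose that $i\ne j$ receive the same $s$, and let $v\equiv H(x_i)-H(x_j)$. One of the numbers $s_lv_l$ exceeds $\delta$ and another is below $-\delta$, so $\|v-ts\|>\delta$ for every real $t$. The orthogonal projections of $H(x_i)$ and $H(x_j)$ onto $s^\perp$ are thus more than $\delta$ apart. These projections lie in a $(k-1)$-dimensional ball of radius $\sqrt k$, so each $s$ is assigned $O(\delta^{-(k-1)})$ times. This proves (2). □

The bounds on $\mathbb ED_n$ now follow from (8) if $k\ge3$, and from (9) if $k=2$. The almost sure bounds follow from (10). □

## 4. Proof of Theorem 1.3.

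Let $B$ be the closed ball inscribed in $[0,1]^k$, with center $z$. For $0<t\le1$ and a unit vector $u$ consider the cap

$$P(u)\equiv\{x\in B:\ \langle x-z,u\rangle>\tfrac12\cos t\}.$$

It has base radius $\frac12\sin t$ and height $\frac12(1-\cos t)$. Comparison with a cone and a cylinder shows that $v\equiv\lambda(P(u))$ satisfies $c_1t^{k+1}\le v\le c_2t^{k+1}$. Here and below the constants $c_i>0$ depend only on $k$, and we may take $c_2\ge1$.

A maximal family of unit vectors with mutual angles at least $2t$ has $m\ge c_3t^{1-k}$ members. The corresponding caps $P_1,\dots,P_m$ are disjoint, because $x-z$ makes an angle less than $t$ with $u$ whenever $x\in P(u)$.

Take $t=(2c_2n)^{-1/(k+1)}$, so that $v\le1/(2n)$, and put $\Delta\equiv\mu_n-\mu$. Since $\mu_n(P_j)$ is either zero or at least $1/n$, we have $|\Delta(P_j)|\ge v$ for every $j$. Form $C$ by removing from $B$ the caps with $\Delta(P_j)<0$, and form $C'$ by removing those with $\Delta(P_j)>0$. Both are intersections of $B$ with half-spaces and hence convex. Therefore

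$$2D_n\ge\Delta(C)-\Delta(C')=\sum_{j=1}^m|\Delta(P_j)|\ge mv\ge c_1c_3(2c_2n)^{-2/(k+1)}.\qquad\square$$
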